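# Membership Privacy with Dependent Features: Necessary and Sufficient Conditions for the Asymptotic Power Relation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biomedical studies often publish the means of $m$ features over a pool of $n$ participants, and these means can reveal who took part. For microRNA expressions, Backes et al. proposed a relation between the power and the false-positive rate of the best membership attack. They assumed independent normal features and exact means, and left dependent features and noisy means open.

In this paper, we treat both questions as $m$ and $n$ grow proportionally, for pools sampled independently from a population known to the adversary. Under a uniform integrability condition, a Lindeberg condition and a smoothness condition, we determine the asymptotically optimal attack and its power for every log-concave additive noise, including Laplace noise. We then characterize the populations for which the power is the one predicted by the normal model. For Gaussian noise shaped like the population covariance and comparable to the sampling error, the prediction holds at all proportional pool sizes if and only if a single linear statistic is asymptotically standard normal for non-members. This equivalence requires only a finite, invertible covariance. It extends to exact means under the integrability and smoothness conditions. Finally, the prediction holds for all sufficiently smoothing log-concave noises if and only if quadratic forms of the whitened profile concentrate.

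**Keywords:** Membership privacy; Likelihood-ratio test; Lindeberg condition; Laplace mechanism

## 1. INTRODUCTION

Participation in a medical study can itself be sensitive. Homer et al. [13] showed that it can be inferred from published averages of genomic data, and Backes et al. [2] demonstrated the same threat for microRNA (miRNA) expressions. A data holder therefore needs to know the largest power $\beta$ that any attack can reach at false-positive rate $\alpha$.

Write $z_x=\Phi^{-1}(1-x)$. For independent normal expressions, Theorem 2 of [2] states that $z_\alpha+z_{1-\beta}\approx\sqrt{2m/n^2}$. Its derivation replaces the average of the other pool members by the population mean, and the formula understates the optimal power. The correct right-hand side for independent features is $\sqrt{m/n}$, as found by Sankararaman et al. [24] and by Azize and Basu [1]. We claim no novelty for this correction.

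Real expressions are neither independent nor normal. Whitening removes their correlations but not their dependence. Nor can we simply appeal to the central limit theorem: when $m$ is comparable to $n$, the vector of means need not be close to normal in total variation. A nonlinear attack might exploit the difference.

**Contributions.** All our results concern the regime $n/m\to c\in(0,\infty)$, a fixed $\alpha$, and an adversary who knows the population from which the pool and the victim are sampled.

First, we find the optimal attack and its ROC curve for dependent features and arbitrary log-concave noise (Theorem 1). We assume uniform integrability of the squared profile length, a Lindeberg condition on the inner product of two profiles, and a Fisher information bound on either the noise or the population.

Second, we characterize the validity of the relation
$$z_\alpha+z_{1-\beta}=\sqrt{\frac{m}{n+sm}}+o(1),$$
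where $s\ge0$ is the level of covariance-shaped Gaussian noise (Theorem 2). It holds at all proportional pool sizes exactly when the whitened profile has length $(1+o_P(1))\sqrt m$ and the Lindeberg condition holds. This is also equivalent to asymptotic standard normality of the inner-product statistic for non-members. For $s>0$, the theorem covers every population with finite, invertible covariance. For $s=0$, it needs the integrability and smoothness assumptions.

Third, we show that the corresponding relation holds for all log-concave noises of bounded total Fisher information exactly when quadratic forms concentrate (Theorem 3). For such populations, we obtain the power against the Laplace mechanism of [2] under the smoothness assumption (Corollary 1).

**Organization.** Section 2 sets up the model and the tools. Section 3 analyzes the attack, and Section 4 turns to protection mechanisms. We discuss earlier work in Section 5 and conclude in Section 6.

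## 2. PRELIMINARIES

This section describes the population, the adversary, and the known results that we use.

### 2.1 Expression Profiles

For each $m$, a profile is a random vector $\mathbf x\in\mathbb R^m$ with mean $\mu$ and finite, invertible covariance $\Sigma$. The whitened profile $X=\Sigma^{-1/2}(\mathbf x-\mu)$ is *isotropic*: it is centered and $E\langle X,y\rangle^2=|y|^2$ for all $y$. Let $X',X_0,X_1,\dots$ be independent copies of $X$, and let $S_j=X_1+\dots+X_j$.

The letters $G,Z$ denote standard normal vectors and $g$ a standard normal variable. They are independent of everything else unless we specify a coupling. Limits are taken as $m\to\infty$. A sequence $n=n(m)$ is *proportional* if $n/m\to c\in(0,\infty)$.

For $M>0$, put $\tilde X=X\mathbf 1\{|X|^2\le Mm\}$ and $K=\langle\tilde X,\tilde X'\rangle$. Define
$$u(M)=\frac{E|X-\tilde X|^2}{m},\qquad \kappa(M)=\frac{EK^4}{m^3},\qquad \Lambda(\eta)=\frac{E\big[\langle X,X'\rangle^2;\,|\langle X,X'\rangle|>\eta m\big]}{m}.$$
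We will refer to two conditions.

- **(U)** $|X|^2/m$ is uniformly integrable, that is, $\lim_{M\to\infty}\limsup_m u(M)=0$.
- **(L)** $\Lambda(\eta)\to0$ for every $\eta>0$.

We have $|K|\le Mm$, and isotropy gives $m(1-2u(M))\le EK^2\le E\langle X,X'\rangle^2=m$. Hence
$$\kappa(M)\le M^2,\qquad \kappa(M)\le\eta^2+M^2\Lambda(\eta),\qquad \Lambda(\eta)\le 2u(M)+\kappa(M)/\eta^2 .$$
Under (U), it follows that
$$\text{(L) holds}\iff \kappa(M)\to0\ \text{ for every }M. \tag{1}$$
For example, suppose (U) holds and $\sup_{|\theta|=1}E|\langle\theta,X\rangle|^p=O(1)$ for some $p\in(2,4]$. Then $EK^4=O(m^{4-p/2})$, so (L) holds.

### 2.2 Threat Model

The study publishes $\hat\mu+w$, where $\hat\mu$ is the mean of $n$ independent profiles and $w$ is independent noise, possibly zero. This is equivalent to publishing
$$Y_n=S_n+\xi,\qquad \xi=n\Sigma^{-1/2}w .$$
When we vary the pool size, we keep $\xi$ fixed and write $Y_j=S_j+\xi$. The noise on the means is thus inversely proportional to the pool size, as in differential privacy.

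The adversary knows the laws of $\mathbf x$ and $w$, and sees the victim's profile and the release. The observation has law $P_0=\mathrm{Law}(X_0,Y_n)$ for a non-member and $P_1=\mathrm{Law}(X_n,Y_n)$ for a member. We write $E_0,E_1$ for the expectations and $\mathrm{LR}=dP_1/dP_0$ for the likelihood ratio. Let $\beta=\beta(\alpha)$ be the largest power of a test with false-positive rate at most $\alpha$.

### 2.3 Testing and Information Inequalities

Let $r(\lambda)=\int\min(dP_1,\lambda\,dP_0)$. The Neyman–Pearson lemma gives
$$r(\lambda)=\inf_{0\le\alpha\le1}\{1-\beta(\alpha)+\lambda\alpha\},\qquad \beta(\alpha)=\inf_{0\le\lambda\le1/\alpha}\{1-r(\lambda)+\lambda\alpha\}. \tag{2}$$
Both functions are nondecreasing, so the infima can be approximated on finite grids, uniformly over testing problems. Thus two sequences of problems have asymptotically equal $\beta(\alpha)$ for all $\alpha\in(0,1)$ if and only if they have asymptotically equal $r(\lambda)$ for all $\lambda>0$.

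Post-processing can only increase $r$. If $P_1\ll P_0$, Taylor's formula for $x\log x$ gives (see [18])
$$\mathrm{KL}(P_1\|P_0)=\int_0^\infty\frac{\min(1,\lambda)-r(\lambda)}{\lambda}\,d\lambda . \tag{3}$$
The integrand lies in $[0,1]$.

For a random vector $A$ with density $p$, let $h(A)$ be its entropy, $\rho_A=-\nabla\log p$ its score, and $J(A)=E[\rho_A(A)\rho_A(A)^\top]$ its Fisher information matrix. Let $W_2$ be the quadratic Wasserstein distance. The following facts hold for vectors with finite second moments, whenever the Fisher informations that appear are finite.

**F1** [25, 28]. If $A$ and $B$ are independent, then $\rho_{A+B}(A+B)=E[\rho_A(A)\mid A+B]$. Moreover,
$$J(A+B)\preceq J(A),\qquad J(A+B)^{-1}\succeq J(A)^{-1}+J(B)^{-1},\qquad J(A)\succeq\mathrm{Cov}(A)^{-1},$$
and $\frac{d}{dt}h(B+\sqrt tG)=\frac12\operatorname{tr}J(B+\sqrt tG)$ for $t>0$.

**F2** (Talagrand and Gross [26, 11]). For $v>0$,
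$$W_2(A,\sqrt vG)^2\le2v\,\mathrm{KL}(A\|\sqrt vG)\le E|v\rho_A(A)-A|^2 .$$

**F3** (HWI inequality [21], for Lebesgue measure). $h(B)-h(A)\le\sqrt{\operatorname{tr}J(A)}\;W_2(A,B)$.

**F4** (Brascamp–Lieb [6]). If $A$ has density $e^{-\psi}$ with $\psi\in C^2$ and $\nabla^2\psi\succ0$, then $\operatorname{Var}f(A)\le E[(\nabla f^\top(\nabla^2\psi)^{-1}\nabla f)(A)]$ for square-integrable $f\in C^1$.

Our smoothness condition is the following.

- **(S)** Either $\operatorname{tr}J(\xi)=O(1)$, or $\operatorname{tr}J(S_k)=O(m)$ for some fixed $k$.

The first alternative puts no restriction on the population, which may be discrete. By F1, the second gives $\operatorname{tr}J(S_j)\le C_0m/j$ for all $j\ge k$ and a constant $C_0$. In both cases, $\operatorname{tr}J(Y_n)=O(1)$ for every proportional $n$.

## 3. MEMBERSHIP INFERENCE ATTACK

We first introduce a test statistic and prove that it is asymptotically optimal. We then show that, for covariance-shaped noise and for exact means, our Lindeberg condition is necessary for the power relation.

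### 3.1 Likelihood-Ratio Test

Let $\xi$ have a log-concave law. Degenerate laws, such as $\xi=0$, are allowed. For $t>0$, put $V_t=\sqrt tG+\xi$, so that $V_n$ is the release that a normal population would produce.

Let $\rho_t$ be the score of $V_t$, and put $H_t=\nabla\rho_t$ and $J_t=J(V_t)$. Differentiating the Gaussian kernel gives
$$\rho_t(V_t)=\frac{E[G\mid V_t]}{\sqrt t},\qquad (\rho_t\rho_t^\top-H_t)(V_t)=\frac{E[GG^\top-\mathrm{Id}\mid V_t]}{t}. \tag{4}$$
Convolution preserves log-concavity. Together with (4), this yields
$$0\preceq H_t\preceq \mathrm{Id}/t,\qquad J_t=EH_t(V_t). \tag{5}$$
In particular, $\rho_t$ is $1/t$-Lipschitz. We omit the subscript when $t=n$.

Given a victim $x$ and a release $y$, the attack thresholds the statistic
$$\ell(x,y)=\langle x,\rho(y)\rangle-\tfrac12d(x)^2,\qquad d(x)=\sqrt{x^\top Jx}.$$
It uses the population only through $\mu$ and $\Sigma$. Put $\delta=\sqrt{\operatorname{tr}J}$, so that $\delta^2=E\,d(X)^2\le m/n$. By the *power relation* we mean the statement
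$$z_\alpha+z_{1-\beta}=\delta+o(1)\quad\text{for every }\alpha\in(0,1). \tag{6}$$
Equivalently, $\beta(\alpha)-\Phi(\delta-z_\alpha)\to0$.

**THEOREM 1.** *Assume (U), (L) and (S). Let $\xi$ be log-concave and $n$ proportional.*

*(i) We have $P_1\ll P_0$ for large $m$, and $\mathrm{LR}-e^{\ell}\to0$ in $P_0$-probability. For each fixed threshold, the attack based on $\ell$ is within $o(1)$ of the largest power at its own false-positive rate.*

*(ii) For each $\alpha\in(0,1)$, $\beta(\alpha)$ is within $o(1)$ of the largest power for testing $(d(X),g)$ against $(d(X),g+d(X))$.*

*(iii) The power relation holds if and only if $X^\top JX-\operatorname{tr}J\to0$ in probability.*

The proof rests on three lemmas. The first shows that the pool's sum is nearly normal on average over the coordinates. The second shows that the curvature $H$ is nearly deterministic in the direction of a typical victim. The third deduces that $\ell$ captures all the information about membership.

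**LEMMA 1.** *For all $n\ge1$ and $M,t>0$,*
$$\frac{W_2(S_n,\sqrt nG)}{\sqrt{nm}}\le n^{-1/4}+\sqrt{u(M)}+2\sqrt t+\Big(\frac{u(M)}t+\frac{m}{nt^2}\,e^{Mm/(nt)}\sqrt{\kappa(M)}\Big)^{1/2}. \tag{7}$$
*Under (U) and (L), the left-hand side tends to zero for every proportional $n$. Under (U) alone, its upper limit for $n=\lceil Cm\rceil$ tends to zero as $C\to\infty$.*

PROOF. Let $N$ be an independent Poisson variable with mean $n$. Put $U_i=\tilde X_i/\sqrt n$, and let $U,U'$ be further independent copies. Define
$$W=\sum_{i\le N}U_i-nEU,\qquad \hat W=W+\sqrt tZ .$$
We have $E|S_n-S_N|^2=mE|N-n|\le m\sqrt n$. Also, $S_N/\sqrt n-W$ is a centered compound Poisson sum with second moment $mu(M)$. Adding $\sqrt tZ$ to $W$ and to $G$ costs at most $\sqrt{tm}$ each in $W_2$. These estimates give the first three terms of (7). It remains to bound $W_2(\hat W,\sqrt{1+t}\,G)$.

For $a\in\mathbb R^m$, let $e_a(z)=\exp(\langle a,z\rangle/\sqrt t-|a|^2/(2t))$, and put $B(z)=nE[U(e_U(z)-1)]$. For bounded measurable $f$, the Poisson size-bias identity and a Gaussian change of measure give
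$$E[Wf(\hat W)]=nE\big[U\big(f(\hat W+U)-f(\hat W)\big)\big]=E[B(Z)f(\hat W)] .$$
Hence $E[W\mid\hat W]=E[B(Z)\mid\hat W]$. Since $\rho_{\hat W}(\hat W)=E[Z\mid\hat W]/\sqrt t$, we obtain
$$\hat W-(1+t)\rho_{\hat W}(\hat W)=E\big[B(Z)-Z/\sqrt t\mid\hat W\big].$$
By F2 and Jensen's inequality, $W_2(\hat W,\sqrt{1+t}\,G)^2\le E|B(Z)-Z/\sqrt t|^2$.

Put $k=\langle U,U'\rangle$ and $A=nE[UU^\top]$, so that $n^2Ek^2=\operatorname{tr}A^2$. The identities $E[e_a(Z)e_{a'}(Z)]=e^{\langle a,a'\rangle/t}$ and $E[Ze_a(Z)]=a/\sqrt t$ yield
$$E|B(Z)-Z/\sqrt t|^2=n^2E\big[k(e^{k/t}-1-k/t)\big]+\frac{\operatorname{tr}[(\mathrm{Id}-A)^2]}{t}.$$
As $0\preceq A\preceq\mathrm{Id}$, the last term is at most $\operatorname{tr}(\mathrm{Id}-A)/t=mu(M)/t$. For the first term, note that $k$ has the law of $K/n$, and use
$$|e^x-1-x|\le x^2e^{|x|},\qquad |K|\le Mm,\qquad E|K|^3\le\sqrt{EK^2\,EK^4}\le m^2\sqrt{\kappa(M)} .$$
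This proves (7).

For the second assertion, use (1) and let $m\to\infty$, then $M\to\infty$, then $t\to0$. For the third, use $\kappa(M)\le M^2$ and let $C\to\infty$ before $M\to\infty$. □

**LEMMA 2.** *Assume (U) and (L). Let $\xi$ be log-concave, $n$ proportional, and $X$ independent of $V_n$. Then $E|X^\top(H(V_n)-J)X|\to0$.*

PROOF. Abbreviate $\rho=\rho(V_n)$ and $H=H(V_n)$. For every polynomial $f$,
$$\operatorname{Var}f(\rho)\le\tfrac1nE|\nabla f(\rho)|^2 .$$
To see this, tilt the density of $V_n$ by $e^{-\eta|y|^2/2}$ and apply F4. Then use $H(H+\eta\,\mathrm{Id})^{-1}H\preceq\mathrm{Id}/n$ and let $\eta\to0$.

Let $A$ be symmetric, and let $\|\cdot\|_F$ be the Frobenius norm. The last inequality and (5) give
$$\operatorname{Var}(\rho^\top A\rho)\le\tfrac4n\operatorname{tr}(A^2J)\le4\|A\|_F^2/n^2 .$$
By (4), $\operatorname{Var}(\rho^\top A\rho-\operatorname{tr}AH)\le2\|A\|_F^2/n^2$. Therefore $\operatorname{Var}(\operatorname{tr}AH)\le12\|A\|_F^2/n^2$.

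Regard symmetric matrices as vectors with the Frobenius inner product, and let $\mathcal B$ be the covariance operator of $H$. We have shown that $\|\mathcal B\|_{op}\le12/n^2$. By (5), $\operatorname{tr}\mathcal B\le m/n^2$. Hence $\|\mathcal B\|_F^2\le12m/n^4$.

The second-moment operator $\mathcal A$ of $\tilde X\tilde X^\top$ satisfies $\|\mathcal A\|_F^2=EK^4$. By independence, the Cauchy–Schwarz inequality and (1),
$$E\big(\tilde X^\top(H-J)\tilde X\big)^2=\operatorname{tr}(\mathcal A\mathcal B)\le\frac{m^2}{n^2}\sqrt{12\,\kappa(M)}\to0 .$$
Since $\|H-J\|_{op}\le1/n$, the event $|X|^2>Mm$ contributes at most $mu(M)/n$ to the expectation in the lemma. Let $M\to\infty$. □

**LEMMA 3.** *Assume (U) and (S). Let $\xi$ be log-concave and $n$ proportional. Suppose that*

- *(A1) $W_2(Y_k,V_k)=o(m)$ for every proportional $k$;*
- *(A2) $E\langle X_n,\rho(Y_n)\rangle=\delta^2+o(1)$;*
- *(A3) $E|X^\top(H(V_n)-J)X|\to0$, for $X$ independent of $V_n$.*

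*Then conclusions (i)–(iii) of Theorem 1 hold.*

PROOF. The variables $d(X)^2\le|X|^2/n$ are uniformly integrable. It suffices to argue along subsequences on which $d(X)$ converges in law, say to $d_\infty$. Then $\delta^2\to\delta_\infty^2:=Ed_\infty^2$. Put $\ell_\infty=d_\infty g-d_\infty^2/2$, and note that $Ee^{\ell_\infty}=1$.

*Step 1: the statistic for non-members.* Fix $x$, and let $\varphi$ be the characteristic function of $F=\langle x,\rho(V_n)\rangle$. Gaussian integration by parts and (4) give
$$\varphi'(\omega)=-\omega E\big[x^\top H(V_n)x\;e^{i\omega F}\big].$$
Integrating the derivative of $e^{\omega^2d(x)^2/2}\varphi(\omega)$, we get
$$\big|\varphi(\omega)-e^{-\omega^2d(x)^2/2}\big|\le\tfrac12\omega^2E|x^\top(H(V_n)-J)x| .$$
By (A3), $\ell(X_0,V_n)$ converges in law to $\ell_\infty$.

By (A1) and (5), we can couple $Y_n$ and $V_n$, independently of $X_0$, so that
$$E\langle X_0,\rho(Y_n)-\rho(V_n)\rangle^2=E|\rho(Y_n)-\rho(V_n)|^2\to0 . \tag{8}$$
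Thus $\ell$ converges in law to $\ell_\infty$ under $P_0$.

*Step 2: the statistic for members.* By (A2), $E_1\ell=\delta^2/2+o(1)$. By (5),
$$\ell(X_n,Y_n)\le\langle X_n,\rho(Y_{n-1})\rangle+|X_n|^2/n .$$
The first term has second moment $E|\rho(Y_{n-1})|^2$, which is bounded by (5) and (8). The second term is uniformly integrable. Hence
$$\lim_{b\to\infty}\limsup_mE_1(\ell-b)_+=0 . \tag{9}$$

*Step 3: the information available to any attack.* Let $I_j$ be the mutual information between $X_1$ and $Y_j$, so that $I_n=\mathrm{KL}(P_1\|P_0)$. By data processing, $I_j$ is nonincreasing in $j$.

Fix $\eta\in(0,1)$ and put $k=\lceil(1-\eta)n\rceil$. By (S), the entropies $h(Y_j)$ are finite for $j\ge k$ and large $m$. For $j>k$ we then have $I_j=h(Y_j)-h(Y_{j-1})$.

Both $\operatorname{tr}J(V_n)$ and $\operatorname{tr}J(Y_k)$ are bounded. So F3 and (A1) give $h(Y_n)\le h(V_n)+o(m)$ and $h(Y_k)\ge h(V_k)-o(m)$. With F1,
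$$(n-k)I_n\le h(Y_n)-h(Y_k)\le h(V_n)-h(V_k)+o(m)\le\tfrac{n-k}2\operatorname{tr}J_k+o(m).$$

Now realize $V_n$ as $V_k+\sqrt{n-k}\,Z$. By F1, $\rho_n(V_n)$ is the best $L^2$ predictor of $\rho_k(V_k)$ from $V_n$. Therefore
$$\operatorname{tr}J_k-\operatorname{tr}J_n=E|\rho_k(V_k)-\rho_n(V_n)|^2\le E|\rho_k(V_k)-\rho_k(V_n)|^2\le\frac{m(n-k)}{k^2}.$$
Letting $\eta\to0$ gives
$$I_n\le\delta^2/2+o(1). \tag{10}$$
In particular, $P_1\ll P_0$ for large $m$.

*Step 4: comparison.* Let $f_b=e^{\min(\ell,b)}$. The inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ gives
$$E_0\big(\sqrt{\mathrm{LR}}-\sqrt{f_b}\big)^2\le(I_n-E_1\ell)+E_1(\ell-b)_++(E_0f_b-1).$$
The first term has upper limit at most zero, by Step 2 and (10). So does the third, by Step 1. From (9) and the Cauchy–Schwarz inequality,
$$\lim_{b\to\infty}\limsup_mE_0|\mathrm{LR}-f_b|=0 .$$
Since $\ell$ is tight under $P_0$, it follows that $\mathrm{LR}-e^\ell\to0$ in $P_0$-probability.

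Consider the test $\{\ell>\log\lambda\}$, with false-positive rate $\alpha'$ and power $\beta'$. Its risk $1-\beta'+\lambda\alpha'$ exceeds $r(\lambda)$ by the $P_0$-integral of $|\mathrm{LR}-\lambda|$ over the set where it disagrees with $\{\mathrm{LR}>\lambda\}$. For $e^b>\lambda$, this excess is at most $E_0|\mathrm{LR}-f_b|$. By (2), $\beta'\ge\beta(\alpha')-o(1)$. This proves (i).

We also obtain $r(\lambda)=E_0\min(\mathrm{LR},\lambda)\to E\min(e^{\ell_\infty},\lambda)$. The risk of the problem in (ii) has the same limit, so (ii) follows from (2).

Finally, the function $\lambda\mapsto E\min(e^{\ell_\infty},\lambda)$ determines the law of $\ell_\infty$. Thus (6) holds along the subsequence exactly when $\ell_\infty\sim N(-\delta_\infty^2/2,\delta_\infty^2)$. Since
$$\operatorname{Var}\ell_\infty=\delta_\infty^2+\tfrac14\operatorname{Var}(d_\infty^2),$$
this happens exactly when $d_\infty$ is constant. This proves (iii). □

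PROOF OF THEOREM 1. By Lemma 1, for every proportional $k$ we can couple $S_k$ and $G$, independently of $\xi$, so that $E|S_k-\sqrt kG|^2=o(m^2)$. This gives (A1).

For $k=n$, both $S_n/n-G/\sqrt n$ and $\rho(Y_n)-\rho(V_n)$ tend to zero in $L^2$, while $G/\sqrt n$ and $\rho(V_n)$ are bounded in $L^2$. By exchangeability and (4),
$$E\langle X_n,\rho(Y_n)\rangle=E\langle S_n/n,\rho(Y_n)\rangle=E\langle G/\sqrt n,\rho(V_n)\rangle+o(1)=\delta^2+o(1).$$
This is (A2). Lemma 2 gives (A3), and Lemma 3 applies. □

Condition (S) cannot simply be dropped. Perturb the $2^m$ points of $\{-1,1\}^m$ slightly, so that their first coordinates are linearly independent over $\mathbb Q$, and sample profiles uniformly from them. For small enough perturbations, (U) and (L) hold. Yet the exact mean determines every profile in the pool.

### 3.2 Validity of the Power Relation

We now fix $s\ge0$ and take $\xi=\sqrt{sm}\,Z$. The noise on the means is then $N(0,sm\Sigma/n^2)$, and $s=0$ is the exact release of [2]. With $v=n+sm$, we have $\rho(y)=y/v$ and $\delta^2=m/v$. The attack is built on the normalized inner product
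$$T=\frac{\langle X,Y_n\rangle}{\sqrt{mv}},$$
where $X$ is the victim. Under $P_0$, it has mean zero and variance one for every population.

**THEOREM 2.** *Let $\xi=\sqrt{sm}\,Z$. If $s=0$, assume (U) and (S). If $s>0$, no assumption is needed. The following are equivalent.*

*(a) For every proportional $n$ and every $\alpha\in(0,1)$,*
$$z_\alpha+z_{1-\beta}=\sqrt{\frac m{n+sm}}+o(1).$$

*(b) For some proportional $n$, the statistic $T$ converges in law to $N(0,1)$ under $P_0$.*

*(c) $|X|^2/m\to1$ in probability, and (L) holds.*

PROOF. For $s>0$, condition (S) holds because $\operatorname{tr}J(\xi)=1/s$. Put $R=|X|^2/m$.

**(c) implies (a).** Since $R\ge0$ and $ER=1$, convergence to $1$ in probability implies (U). Apply Theorem 1(iii).

**(a) implies (b).** We will establish (U) and (A1). Conditions (A2) and (A3) hold exactly, because $\rho$ is linear. Lemma 3 then gives $R\to1$ in probability. By (A1) and isotropy, $T$ can be coupled to within $o(1)$ in $L^2$ of $\langle X,G\rangle/\sqrt m$, which has the law of $\sqrt R\,g$. This proves (b).

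For a noise level $t>0$, let $I_j^t$ be the mutual information between $X_1$ and $S_j+\sqrt{tm}\,Z$. Let $D_j^t$ be the relative entropy of the latter vector with respect to $N(0,(j+tm)\mathrm{Id})$. Summing entropy increments gives, for $0\le k<N$,
$$D_N^t-D_k^t=\frac m2\log\frac{N+tm}{k+tm}-m\int_{k/m}^{N/m}I^t_{\lceil xm\rceil}\,dx . \tag{11}$$

*Case $s>0$.* Let $n/m\to c$, and truncate at any sequence $M=M_m\to\infty$. Consider testing $(\tilde X_0,Y_{n-1}+\tilde X_n)$ against $(\tilde X_n,Y_{n-1}+\tilde X_n)$. These laws are within $2/M$ of $P_0$ and $P_1$ in total variation. By (a), (3) and Fatou's lemma, the relative entropy of this problem has lower limit at least $1/(2(c+s))$.

By data processing, that relative entropy is at most the mutual information between $\tilde X$ and $\tilde X+\xi$. The latter is at most
$$\frac{E|\tilde X|^2}{2sm}=\frac{1-u(M_m)}{2s}.$$
Letting $c\to0$ shows that $u(M_m)\to0$. As the sequence $M_m\to\infty$ was arbitrary, (U) follows.

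In the same way, (a), (3) and Fatou's lemma give $\liminf I^s_{\lceil xm\rceil}\ge1/(2(x+s))$ for every $x>0$. Apply (11) with $t=s$, $k=0$ and $N=n$. Since $D_0^s=0$, Fatou's lemma in $x$ gives $D_n^s=o(m)$. By F2, $W_2(Y_n,V_n)^2\le2vD_n^s=o(m^2)$, which is (A1).

*Case $s=0$.* Here (U) is assumed. Fix $t>0$. We claim that
$$I_j^t\le\frac1t\quad\text{for all }j\ge1,\qquad \limsup_m I^t_{\lceil xm\rceil}\le\frac1{2x}\quad\text{for all }x>0 . \tag{12}$$

The problem with noise level $t$ is a post-processing of the problem of testing $(X,X',X'+\sqrt{tm}Z)$ against $(X,X',X+\sqrt{tm}Z)$. Under the alternative, the log-likelihood ratio of the latter problem has the law of $\ell^*=ag+a^2/2$, where $a=|X-X'|/\sqrt{tm}$. Hence $I_j^t\le E\ell^*=1/t$.

For $\lambda\ge1$, the same comparison gives $1-r(\lambda)\le\Pr[\ell^*>\log\lambda]$ for the noisy problem. So the part of (3) with $\lambda>e^b$ is at most $E(\ell^*-b)_+$. By (U), this tends to zero as $b\to\infty$, uniformly in $m$.

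For $\lambda\le e^b$, we use that the noisy problem is also a post-processing of the exact one. By (a) and bounded convergence, this part of (3) has upper limit at most $1/(2x)$. This proves (12).

Let $n/m\to c$ and $N=\lceil Cm\rceil$ with $C>c$. By (11), (12) and the reverse Fatou lemma,
$$\limsup\frac{D_n^t}m\le\limsup\frac{D_N^t}m+\frac12\log\frac Cc-\frac12\log\frac{C+t}{c+t}\le\limsup\frac{D_N^t}m+\frac t{2c}.$$
By F1, F3 and (S),
$$\frac{D_N^t}{m}\le\sqrt{C_0}\;\frac{W_2(S_N,\sqrt NG)}{\sqrt{Nm}} .$$
The last assertion of Lemma 1 lets us send $C\to\infty$, so $\limsup D_n^t/m\le t/(2c)$. Now F2 and the triangle inequality give
$$\limsup\frac{W_2(S_n,\sqrt nG)}m\le\sqrt{\frac{(c+t)t}c}+2\sqrt t .$$
Letting $t\to0$ proves (A1).

**(b) implies (c).** We work under $P_0$. Since $ET^2=1$ and $T$ converges in law to $g$, the variables $T^2$ are uniformly integrable. So are the variables $R=E[T^2\mid X]$, and (U) holds.

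Write $T=\zeta_0+\sum_{i=1}^n\zeta_i$, where $\zeta_0=\langle X,\xi\rangle/\sqrt{mv}$ and $\zeta_i=\langle X,X_i\rangle/\sqrt{mv}$. Given $X$, these terms are independent and centered, $\zeta_0$ is normal, and each other term has variance $R/v$.

Fix $M$. For $i\ge1$, let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-M\delta,M\delta]$, and let $a=E[\bar\zeta_1\mid X]$. On $\{R\le M\}$ we have $|a|\le R/(vM\delta)=O(1/m)$. Put
$$T'=\mathbf 1\{R\le M\}\Big(\zeta_0+\sum_{i=1}^n(\bar\zeta_i-a)\Big),\qquad R'=E[T'^2\mid X]\le R .$$

We first bound $ET'^4$ from above. Let $\phi$ be convex, Lipschitz and differentiable. For every real $y$,
$$\phi(y+\zeta_i)\ge\phi(y+\bar\zeta_i-a)+\phi'(y+\bar\zeta_i-a)\,(\zeta_i-\bar\zeta_i+a).$$
Given $X$, the two factors in the last term are nondecreasing functions of $\zeta_i$, and the second is centered. By Chebyshev's association inequality, their product has nonnegative conditional mean. Replacing the summands one at a time, and using Jensen's inequality on $\{R>M\}$, we get
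$$E\phi(T')\le E\phi(T)\to E\phi(g).$$

Take $\phi(y)=y^4$ on $[-b,b]$, continued along its tangents. Then $\phi(y)\le y^4\le\phi(y)+y^6/b^2$. By Rosenthal's inequality, $ET'^6$ is bounded for fixed $M$. Letting $b\to\infty$ gives
$$\limsup ET'^4\le3 . \tag{13}$$

Next, conditional fourth cumulants add. Since $a=O(1/m)$ on $\{R\le M\}$,
$$ET'^4=3ER'^2+nE[\bar\zeta_1^4;R\le M]+o(1).$$
We have $|\bar\zeta_1|\mathbf 1\{R\le M\}\ge|\langle\tilde X,\tilde X_1\rangle|/\sqrt{mv}$. Together with $EK^2\ge m(1-2u(M))$ and $E[\zeta_0^2;R\le M]=(1-u(M))\,sm/v$, this gives
$$ET'^4\ge3ER'^2+\frac{nm}{v^2}\kappa(M)-o(1),\qquad ER'\ge1-2u(M)-o(1).$$
Write $\bar u=\limsup u(M)$. Combining these bounds with (13),
$$\limsup\Big(3E(R'-1)^2+\frac{nm}{v^2}\kappa(M)\Big)\le12\,\bar u .$$

Since $R'\le R$ and $ER=1$, it follows that $\limsup E|R-1|\le2\bar u+2\sqrt{\bar u}$. Moreover, $nm/v^2$ has a positive limit and $\kappa(M)$ is nondecreasing in $M$. Letting $M\to\infty$, we conclude that $R\to1$ in $L^1$ and that $\kappa(M)\to0$ for every $M$. By (1), (L) holds. □

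Condition (b) involves one real statistic, one pool size, and non-members only. It nevertheless determines the limiting power of the best attack at every proportional pool size.

The Lindeberg condition does not follow from concentration of the length. If $X$ is uniform on the vectors $\pm\sqrt m\,e_1,\dots,\pm\sqrt m\,e_m$, then $|X|^2=m$, but $\Lambda(\eta)=1$ for $\eta<1$. For each $s>0$, the relation therefore fails at some proportional pool size.

For normal expressions and $s=0$, the theorem gives $\sqrt{m/n}$. At the values $m=466$ and $n=35$ considered in [2], this equals $3.65$, whereas $\sqrt{2m/n^2}$ equals $0.87$.

## 4. MEMBERSHIP PROTECTION

A data holder may use noise whose shape is unrelated to $\Sigma$. In this section, we identify the populations for which the power relation holds for every sufficiently smoothing log-concave noise. We then specialize to Laplace noise.

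### 4.1 Log-Concave Mechanisms

The relevant condition is concentration of quadratic forms.

- **(Q)** $\sup_A E|X^\top AX-\operatorname{tr}A|=o(m)$, where $A$ ranges over symmetric matrices with $\|A\|_{op}\le1$.

**THEOREM 3.** *For any sequence of populations with finite, invertible covariances, the following are equivalent.*

*(a) The power relation (6) holds for every proportional $n$ and every sequence of log-concave noises with $\operatorname{tr}J(\xi)=O(1)$.*

*(b) Condition (Q) holds.*

*Under (Q), the relation holds more generally for every proportional $n$ and every log-concave noise for which (S) holds.*

PROOF. Assume (Q). Taking $A=\mathrm{Id}$ gives (U). To prove (L), fix $M$, take independent random signs $\sigma_i$, and put
$$B=\frac1m\sum_{i=1}^m\sigma_i\tilde X_i\tilde X_i^\top .$$
Then $E\|B\|_F^2=E(\operatorname{tr}B)^2\le M^2m$.

For $b>0$, split $B$ spectrally into a part of operator norm at most $b$ and a part of trace norm at most $\|B\|_F^2/b$. Apply (Q) to the first part and isotropy to the second. This gives
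$$E|X^\top BX-\operatorname{tr}B|\le b\cdot o(m)+2M^2m/b .$$
Since $b$ is arbitrary, $\Gamma=\tilde X^\top B\tilde X/m$ tends to zero in $L^1$.

We can write $\Gamma=\sum_i\sigma_ia_i$, where $a_i=\langle\tilde X,\tilde X_i\rangle^2/m^2$. Given $X$, the $a_i$ are independent, lie in $[0,M^2]$, and have means that sum to at most $M$. Thus $E\Gamma^4\le3M^6+M^7$. By Hölder's inequality,
$$\kappa(M)=E\Gamma^2\le(E|\Gamma|)^{2/3}(E\Gamma^4)^{1/3}\to0 ,$$
and (L) follows from (1). Finally, (Q) with $A=nJ$ gives $X^\top JX-\operatorname{tr}J\to0$ in $L^1$. Theorem 1(iii) proves (a) and the last assertion.

Conversely, assume (a). Theorem 2 with $s=1$ gives (L) and $|X|^2/m\to1$ in probability, hence also (U). Let $A=A_m$ be any symmetric matrices with $\|A\|_{op}\le1$. Take $n=m$ and centered Gaussian noise with covariance
$$6m(2\,\mathrm{Id}+A)^{-1}-m\,\mathrm{Id}\succeq m\,\mathrm{Id}.$$
Then $\operatorname{tr}J(\xi)\le1$ and $J=(2\,\mathrm{Id}+A)/(6m)$. By (a) and Theorem 1(iii), $(X^\top AX-\operatorname{tr}A)/m\to0$ in probability. By (U), the convergence holds in $L^1$. As the sequence $A_m$ was arbitrary, (Q) follows. □

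Condition (Q) holds for invertible linear mixtures of independent factors with uniformly bounded kurtosis, since then $\operatorname{Var}(X^\top AX)=O(m)$. It also holds for all log-concave populations, because isotropic log-concave laws have Poincaré constant $O(\log m)$ [16].

It is strictly stronger than condition (c) of Theorem 2. For even $m$, choose the first or the second half of the coordinates with equal probability, and let $X$ equal $\sqrt2G$ there and zero elsewhere. This population satisfies (c) but not (Q).

### 4.2 Differentially Private Mechanism

The mechanism of [2] adds independent Laplace noise of scale $a/n$ to each mean. Here $a$ is the sum of the feature ranges divided by the privacy parameter $\epsilon$. In our notation, $\xi=a\Sigma^{-1/2}\mathbf L$, where $\mathbf L$ has independent standard Laplace coordinates.

**COROLLARY 1.** *Assume (Q) and let $n$ be proportional. Suppose that $\operatorname{tr}\Sigma=O(a^2)$, or that $\operatorname{tr}J(S_k)=O(m)$ for some fixed $k$. Then, for every $\alpha\in(0,1)$,*
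$$z_\alpha+z_{1-\beta}=\delta+o(1),\qquad \delta^2=\operatorname{tr}J\big(\sqrt nG+a\Sigma^{-1/2}\mathbf L\big).$$
*If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Sigma$, then*
$$\sum_{i=1}^m\frac{\lambda_i}{n\lambda_i+2a^2}\le\delta^2\le\sum_{i=1}^m\frac{\lambda_i}{n\lambda_i+a^2}.$$

PROOF. A standard Laplace variable is log-concave, with Fisher information $1$ and variance $2$. Hence $J(\xi)=\Sigma/a^2$ and $\mathrm{Cov}(\xi)=2a^2\Sigma^{-1}$. Condition (S) holds, so Theorem 3 gives the relation. By F1,
$$(n\,\mathrm{Id}+2a^2\Sigma^{-1})^{-1}\preceq J\preceq(n\,\mathrm{Id}+a^2\Sigma^{-1})^{-1}.$$
Taking traces completes the proof. □

A principal component with $n\lambda_i\gg a^2$ contributes about $1/n$ to both bounds, as it would without noise. One with $n\lambda_i\ll a^2$ contributes only on the order of $\lambda_i/a^2$.

## 5. RELATED WORK

We review earlier analyses of membership inference, and then the sources of our techniques.

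Following the attack of Homer et al. [13], Sankararaman et al. [24] derived the relation with $\sqrt{m/n}$ for independent genetic markers. Dwork et al. [10] gave inner-product attacks that tolerate arbitrary bounded distortion of the means, for product distributions whose means are drawn from a suitable prior. Their class of mechanisms is broader than ours, but they do not determine the exact ROC curve.

The closest work is that of Azize and Basu [1]. They obtain the limiting ROC curve for a fixed victim in the proportional regime, for exact means and for Gaussian noise. They assume independent coordinates with moments of order greater than four. For Gaussian noise, our statistic is their covariance-corrected score, and the role of the Mahalanobis length is their observation. For a random victim, we remove independence, allow any log-concave noise under (S), and give conditions that are necessary as well as sufficient.

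Haghifam, Smith and Ullman [12] study how many reference samples an attacker needs when the population is normal with unknown parameters. Leemann et al. [17] derive trade-off curves for averaged gradients from a normal approximation. Dependence described by Bayesian networks is considered by Murakonda et al. [19] and Oakley et al. [20]. Berrang, Ryan and Wooldridge [4] examine imperfect victim data and traits shared within disease cohorts. We know of no earlier characterization of the populations for which the power relation holds.

On the protection side, Dong, Su and Zhang [9] showed that certain high-dimensional log-concave noises give, for most shift directions, a Gaussian trade-off curve governed by Fisher information. In our setting, the shift is drawn from a dependent population, and the other pool members add noise that need not be log-concave.

Lemma 1 follows the strategy of bounding $W_2$ through the score of a smoothed sum, as in Bonis [5]. Courtade, Fathi and Pananjady [7] give sharp rates under the stronger assumption of a Poincaré inequality. The use of F4 on functions of the score appears in the theory of moment maps [15]. In Lemma 3, the monotonicity of entropy increments goes back to Kaimanovich and Vershik [14], and the comparison of entropies through $W_2$ follows [21, 22].

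Conditions on lengths and inner products are classical for random projections [8, 23], and Theorem 2 is modeled on the Lindeberg–Feller theorem. Concentration of quadratic forms is familiar from the Marchenko–Pastur theorem, through the work of Bai and Zhou [3] and the characterization of Yaskov [27].

## 6. CONCLUSION AND FUTURE WORK

In the proportional regime, the power of the best membership attack can be determined without independence or normality. Under (U), (L) and (S), a statistic built from the population mean, the covariance and the noise law is asymptotically optimal for every log-concave noise. Theorems 2 and 3 say exactly when its ROC curve is the one predicted by the normal model, for the releases that they cover.

Our results are asymptotic, and we have not evaluated them on expression data. They assume that members and non-members come from the same known population, so they do not describe the extra power observed in [2] against disease-specific pools. Finite-sample error bounds, vanishing false-positive rates, and the ROC curve when (L) fails are natural next questions.
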